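\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{0}}

\title{A Short Proof of Two-Grid Convergence for\\
Nonsymmetric Reduction-based Algebraic Multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduction-based algebraic multigrid (AMG) for nonsymmetric systems pairs an
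approximation to ideal restriction with relaxation on the fine points.
Manteuffel, M\"unzenmaier, Ruge, and Southworth proved that the two-grid method
converges when interpolation has a weak approximation property and both
restriction and relaxation are close enough to ideal. Here, their bound is
given a short proof, under the same hypotheses and with the same constant. The
error after coarse-grid correction is split into the part that exact fine-point
relaxation would remove and the part that it would leave. One application of the
approximation property and two triangle inequalities then give the bound. No
block factorization, Schur complement, or estimate of the coarse-grid operator
is used.

Under these hypotheses, the same splitting bounds the residual of every iterate
explicitly. It does the same for the error if restriction also has a weak
approximation property. The companion estimate for approximate ideal
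interpolation follows by transposition, after a change of basis, and a
$4\times4$ example shows that the change of basis cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Upwind discretizations of hyperbolic equations produce large, highly
nonsymmetric linear systems. For such systems, the classical theory of algebraic
multigrid (AMG) does not apply, since the matrix provides no energy norm in
which coarse-grid correction is an orthogonal projection. Methods based on
approximate ideal restriction (AIR) have nevertheless proved effective
\cite{MMRS,MRS,DSSP}. They aim for a coarse-grid correction that is nearly exact
at the coarse points, and then relax on the remaining, fine points.

Convergence of the two-grid method was established by Manteuffel,
M\"unzenmaier, Ruge, and Southworth \cite[Section 3]{MMRS}. They showed that
powers of the error- and residual-propagation operators are governed by a
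smaller matrix, $G$. Their main theorem assumes a weak approximation property
(WAP) on interpolation, and its estimate can be written as
\begin{equation}\label{eq:intro}
\|G\|\le\frac{\|\delta_F\|+\theta}{1-\theta},
\qquad\text{provided that}\quad \theta:=C_W\frac{\|\delta_R\|}{\|A\|}<1.
\end{equation}
Here, $\delta_F$ and $\delta_R$ measure how far relaxation and restriction are
from ideal, and $C_W$ is determined by interpolation and its WAP constant.

This note proves \eqref{eq:intro} by following a single error vector through one
cycle. The numerator and denominator of \eqref{eq:intro} arise as bounds on the
same quantity after and before relaxation. The argument is self-contained, and
it shows along the way that the coarse-grid operator is nonsingular. As in
\cite{MMRS}, the matrix and its fine-point block are nonsingular, and all results
concern two grids with an exact coarse solve.

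Notation and earlier work are reviewed in Section~\ref{sec:background}.
Section~\ref{sec:analysis} contains the proof, followed by the dual theorem and
the bounds on residual and error. Section~\ref{sec:examples} uses two small
matrices to show that \eqref{eq:intro} is sharp and that the dual estimate
requires a change of basis.

\section{Reduction-based algebraic multigrid}\label{sec:background}

\subsection{The two-grid method}

Let $A$ be a real $n\times n$ matrix whose unknowns are split into $n_f\ge1$
F-points and $n_c\ge1$ C-points. The matrix, interpolation, and restriction are
\[
A=\begin{bmatrix}A_{ff}&A_{fc}\\A_{cf}&A_{cc}\end{bmatrix},\qquad
P=\begin{bmatrix}W\\I\end{bmatrix},\qquad
R=\begin{bmatrix}Z&I\end{bmatrix}.
\]
Throughout, $A$ and $A_{ff}$ are nonsingular, $\|\cdot\|$ is the $\ell^2$-norm
or its induced matrix norm, and $^*$ is the transpose. Let
$S:=\begin{bmatrix}I&0\end{bmatrix}^*$ extend an F-point vector by zero.

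A cycle consists of coarse-grid correction with $\cK:=RAP$, followed by
F-relaxation with a matrix $\Delta_F\approx A_{ff}^{-1}$. When $\cK$ is
nonsingular, error and residual are propagated by
\[
\cE:=(I-S\Delta_FS^*A)(I-\Pi),\qquad \cR:=A\cE A^{-1},
\qquad\text{where}\quad \Pi:=P\cK^{-1}RA.
\]
The \emph{ideal} choices are $\Delta_F=A_{ff}^{-1}$, $W=-A_{ff}^{-1}A_{fc}$, and
$Z=-A_{cf}A_{ff}^{-1}$. Departures from them are measured by
\[
\delta_F:=I-\Delta_FA_{ff},\qquad
\delta_P:=A_{ff}W+A_{fc}=S^*AP,\qquad
\delta_R:=ZA_{ff}+A_{cf}=RAS,
\]
and the matrix to be bounded is
\[
G:=\delta_F+\Delta_F\delta_P\cK^{-1}\delta_R.
\]

\subsection{Relation to existing theory}

Multigrid reduction goes back to the geometric setting \cite{RTW}, and was
analyzed algebraically for symmetric positive definite matrices in \cite{MMM}.
Nonsymmetric two-grid methods have been studied through eigenvalues and fields
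of values \cite{Notay10,Notay20}, and through norms adapted to the problem
\cite{Lottes,MS,NR}. Those analyses use other hypotheses or other measures of
convergence. The only earlier proof of \eqref{eq:intro} known to me is the
original one.

That proof has two stages. First, a block LDU form of the preconditioner is
used to write $\cE$ and $\cR$ as outer products, from which $G$ is extracted
(see also \cite[Section 2.4]{MRS}). Second, $\cK$ is compared with the Schur
complement $\cK_A$ of $A$ through the identity
$\cK-\cK_A=\delta_RA_{ff}^{-1}\delta_P$. The WAP bounds $A_{ff}^{-1}\delta_P$ in
terms of $\cK_A$, the identity bounds $\cK$ from below in terms of $\cK_A$, and
the two estimates are combined to control $A_{ff}^{-1}\delta_P\cK^{-1}$.

Several ingredients below are borrowed. The matrix $G$ and the role of
$\be_f-W\be_c$ come from \cite{MMRS,MRS}. Inequality \eqref{eq:wapQ}, and the
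idea of applying it to a vector whose residual vanishes at F-points, come from
\cite{MMRS}. Splitting a vector into an F-point part and an ideally interpolated
part is classical; see, for example, \cite{FV}. That relaxation in AIR acts
where coarse-grid correction leaves most of the error is explained informally
in \cite[Remark 11]{SM}. The step contributed here is to apply the splitting to
the \emph{corrected} error. The residual of the ideally interpolated part is then
known exactly \eqref{eq:key}, which removes the need for $\cK_A$ and for any
estimate of $\cK$ or $\delta_P$.

\section{Convergence of reduction-based AMG}\label{sec:analysis}

\subsection{Framework}

Define $Q:=\begin{bmatrix}I&-W\end{bmatrix}$, so that $Q\be=\be_f-W\be_c$ is the
amount by which $\be$ differs from its own interpolant. Then
\[
QP=0,\qquad QS=I,\qquad I-SQ=P\begin{bmatrix}0&I\end{bmatrix},\qquad
\|Q\|^2=1+\|W\|^2.
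\]
The matrix $G$ describes what one cycle does to $Q\be$.

\begin{lemma}\label{lem:G}
If $\cK$ is nonsingular, then $Q\cE=GQ$ and $\cE^k=\cE S\,G^{k-1}Q$ for $k\ge1$.
In particular, $\|G\|<1$ implies $\ell^2$-convergence of error and residual,
with asymptotic factor at most $\|G\|$.
\end{lemma}

\begin{proof}
Since $\cE P=0$, we have $\cE=\cE SQ$. Both identities now follow from
\[
Q\cE S=(Q-\Delta_FS^*A)(S-P\cK^{-1}\delta_R)
=I-\Delta_FA_{ff}+\Delta_F\delta_P\cK^{-1}\delta_R=G.\qedhere
\]
\end{proof}

Next, given any error $\be$, let $\bu:=A_{ff}^{-1}(A\be)_f$ be the correction
that an exact F-point solve would make, and let $\bv:=\be-S\bu$ be the error it
would leave. The actual F-relaxation makes the correction $\Delta_FA_{ff}\bu$
instead. Writing $\be^+$ for the error that it leaves,
\begin{equation}\label{eq:split}
\be=\bv+S\bu,\qquad \be^+=\bv+S\delta_F\bu,\qquad (A\bv)_f=\bz.
\end{equation}

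\subsection{Two-grid convergence}

The hypothesis on interpolation is that of \cite{MMRS}.

\begin{definition}[WAP]
$P$ satisfies the WAP with respect to $A^*A$, with constant $C_P$, if for each
$\bx$ there is a $\bw$ with
\[
\|\bx-P\bw\|^2\le C_P\frac{\|A\bx\|^2}{\|A\|^2}.
\]
The WAP for $R^*$ with respect to $AA^*$, with constant $C_R$, is the same
condition with $R^*$ and $A^*$ in place of $P$ and $A$.
\end{definition}

Suppose $P$ satisfies the WAP, and set $C_W:=\sqrt{C_P(1+\|W\|^2)}$ and
$\theta:=C_W\|\delta_R\|/\|A\|$. Because $QP=0$,
\begin{equation}\label{eq:wapQ}
\|Q\bx\|=\|Q(\bx-P\bw)\|\le C_W\frac{\|A\bx\|}{\|A\|}
\qquad\text{for all }\bx.
\end{equation}
Now let $\be$ satisfy $RA\be=\bz$, as every error does after coarse-grid
correction, and split it as in \eqref{eq:split}. The vector $A\bv$ vanishes at
F-points, so $R$ simply reads off its C-point values. Hence
\begin{equation}\label{eq:key}
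\|A\bv\|=\|RA\bv\|=\|RAS\bu\|=\|\delta_R\bu\|,
\end{equation}
and \eqref{eq:wapQ} gives $\|Q\bv\|\le\theta\|\bu\|$. Since $Q\be=Q\bv+\bu$ and
$Q\be^+=Q\bv+\delta_F\bu$, it follows that
\begin{equation}\label{eq:two}
\|Q\be\|\ge(1-\theta)\|\bu\|,\qquad
\|Q\be^+\|\le(\|\delta_F\|+\theta)\|\bu\|.
\end{equation}
The main theorem of \cite{MMRS} is the quotient of these two inequalities.

\begin{theorem}\label{thm:main}
Let $P$ satisfy the WAP with respect to $A^*A$, and let $C_W\|\delta_R\|<\|A\|$.
Then $\cK$ is nonsingular and, for every $\Delta_F$,
\[
\|G\|\le\rho:=\frac{\|\delta_F\|+\theta}{1-\theta}
=\|\delta_F\|+(1+\|\delta_F\|)\frac{C_W\|\delta_R\|}{\|A\|-C_W\|\delta_R\|}.
\]
Moreover, $\rho<1$ exactly when $\|\delta_F\|+2\theta<1$, which holds for all
$Z$ and $\Delta_F$ sufficiently close to their ideal values.
\end{theorem}

\begin{proof}
If $\cK\bw=\bz$, then $\be=P\bw$ satisfies $RA\be=\bz$ and $Q\be=\bz$. Thus
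$\bu=\bz$ by \eqref{eq:two} and $\bv=\bz$ by \eqref{eq:key}, so $\bw=\bz$.

Given $\bx$, take $\be=(I-\Pi)S\bx$. Then $RA\be=\bz$, $Q\be=\bx$, and
$Q\be^+=Q\cE S\bx=G\bx$. Therefore, \eqref{eq:two} gives
$\|G\bx\|\le\rho\|\bx\|$.

Finally, $C_W$ does not depend on $Z$ or $\Delta_F$, while $\delta_R$ and
$\delta_F$ tend to zero as $Z$ and $\Delta_F$ approach their ideal values.
\end{proof}

\begin{remark}[The constant $C_W$]\label{rem:const}
Testing the WAP on a nonzero vector orthogonal to the range of $P$ shows that
$C_W\ge\sqrt{C_P}\ge1$. Likewise, $C_R\ge1$. The derivation in \cite{MMRS} uses
the value of $C_W$ given above, whereas the theorem there is printed with
$C_P\sqrt{1+\|W\|^2}$. The latter is at least as large, and $\rho$ increases with
$\theta$, so Theorem~\ref{thm:main} covers both versions.
\end{remark}

The roles of interpolation and restriction can be exchanged by transposing. To
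state the result, define
\[
\widetilde\delta_F:=I-A_{ff}\Delta_F,\qquad
\widetilde G:=\widetilde\delta_F+\delta_P\cK^{-1}\delta_R\Delta_F,
\qquad\text{so that}\quad G\Delta_F=\Delta_F\widetilde G.
\]

\begin{theorem}\label{thm:dual}
Let $R^*$ satisfy the WAP with respect to $AA^*$, set
$C_Z:=\sqrt{C_R(1+\|Z\|^2)}$, and suppose that
$\widetilde\theta:=C_Z\|\delta_P\|/\|A\|<1$. Then $\cK$ is nonsingular, and
\begin{equation}\label{eq:dual}
\|\widetilde G\|\le\widetilde\rho
:=\frac{\|\widetilde\delta_F\|+\widetilde\theta}{1-\widetilde\theta},
\qquad
\|G\|\le\|\delta_F\|
+\|\Delta_F\|\|A_{ff}\|\frac{\widetilde\theta}{1-\widetilde\theta}.
\end{equation}
Both bounds are less than one for all $W$ and $\Delta_F$ sufficiently close to
their ideal values. Whenever $\widetilde\rho<1$, error and residual converge
with asymptotic factor at most $\widetilde\rho$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $A^*$, with interpolation $R^*$, restriction
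$P^*$, and relaxation $\Delta_F^*$. This replaces $\cK$, $\delta_F$, $\delta_P$,
$\delta_R$, and $G$ by $\cK^*$, $\widetilde\delta_F^*$, $\delta_R^*$,
$\delta_P^*$, and $\widetilde G^*$, respectively, and yields nonsingularity and
the first bound. Its special case $\Delta_F=A_{ff}^{-1}$ reads
$\|\delta_P\cK^{-1}\delta_RA_{ff}^{-1}\|\le\widetilde\theta/(1-\widetilde\theta)$.
Inserting this in the definition of $G$ yields the second bound. Both bounds
tend to zero as $W$ and $\Delta_F$ approach their ideal values. If
$\widetilde\rho<1$, then $\|\widetilde\delta_F\|<1$, so $\Delta_F$ is nonsingular
and $G=\Delta_F\widetilde G\Delta_F^{-1}$. Convergence then follows from the
formula for $\cE^k$ in Lemma~\ref{lem:G}.
\end{proof}

The dual theorem in \cite{MMRS} asserts that $W$ and $\Delta_F$ can be chosen so
that
\begin{equation}\label{eq:printed}
\|G\|\le\|\delta_F\|
+(1+\|\delta_F\|)\frac{\widetilde\theta}{1-\widetilde\theta}<1.
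\end{equation}
As a statement of existence this is true, since the ideal choices give
$G=0$, $\delta_F=0$, and $\widetilde\theta=0$. However, the first inequality in
\eqref{eq:printed} does not hold for every choice that satisfies the second
(Section~\ref{sec:counter}). Theorem~\ref{thm:dual} shows that it does hold once
$G$ and $\delta_F$ are replaced by $\widetilde G$ and $\widetilde\delta_F$. By the
second bound in \eqref{eq:dual}, it also holds unchanged when $A_{ff}=I$.

The splitting \eqref{eq:split} also controls the iterates before asymptotic
convergence sets in.

\begin{corollary}[Residual and error]\label{cor:powers}
Assume the hypotheses of Theorem~\ref{thm:main}, with $\rho<1$. Then, for
$k\ge1$,
\[
\|\cR^k\|\le C_W\,\rho^k.
\]
If $R^*$ also satisfies the WAP with respect to $AA^*$, then
\[
\|\cE^k\|\le7\sqrt{C_R(1+\|W\|^2)}\;\rho^{k-1}.
\]
\end{corollary}

\begin{proof}
Let $\be_k=\cE^k\be_0$, and split $\be=(I-\Pi)\be_{k-1}$ as in \eqref{eq:split},
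so that $\be^+=\be_k$. We have $Q\be=Q\be_{k-1}=G^{k-1}Q\be_0$ and $C_W\ge1$.
Thus \eqref{eq:two} and \eqref{eq:key} give
\begin{equation}\label{eq:uv}
\|\bu\|\le\frac{\rho^{k-1}}{1-\theta}\|Q\be_0\|,\qquad
\|A\bv\|\le\theta\|A\|\|\bu\|.
\end{equation}
Using $\be_k=\bv+S\delta_F\bu$, and then \eqref{eq:wapQ},
\[
\|A\be_k\|\le(\theta+\|\delta_F\|)\|A\|\|\bu\|
\le\rho^k\|A\|\|Q\be_0\|\le C_W\rho^k\|A\be_0\|.
\]

For the error, we use the Aubin--Nitsche duality argument. Solve $A^*\by=\be$,
and let $R^*\bw$ be the approximation to $\by$ provided by the WAP. Since
$RA\be=\bz$,
\[
\|\be\|^2=\langle\by-R^*\bw,A\be\rangle
\le\sqrt{C_R}\,\|\be\|\frac{\|A\be\|}{\|A\|}
\le\sqrt{C_R}\,(1+\theta)\|\be\|\|\bu\|,
\]
where the last step uses $\be=\bv+S\bu$ and \eqref{eq:uv}. Now $\rho<1$ implies
$\theta<1/2$ and $\|\delta_F\|<1$. Because $\be_k=\be-S(I-\delta_F)\bu$ and
$C_R\ge1$,
\[
\|\be_k\|\le\Big(\tfrac32\sqrt{C_R}+2\Big)\|\bu\|
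\le7\sqrt{C_R}\,\|Q\|\,\rho^{k-1}\|\be_0\|.\qedhere
\]
\end{proof}

These bounds are independent of problem size whenever $C_W$ and $C_R$ are
bounded and $\rho$ stays below a fixed number less than one. This recovers the
corollary on bounded residual and error in \cite[Section 3.2]{MMRS}, without its
assumptions on the condition numbers of $A_{ff}$ and $\Delta_F$.

\begin{remark}[Relaxing first]
If F-relaxation precedes coarse-grid correction, error is propagated by
$(I-\Pi)(I-S\Delta_FS^*A)$. This is the transpose of the residual-propagation
operator for the problem used in the proof of Theorem~\ref{thm:dual}. Under the
hypotheses of that theorem, with $\widetilde\rho<1$, its $k$th power therefore
has norm at most $C_Z\widetilde\rho^{\,k}$.
\end{remark}

\section{Evaluating the bounds}\label{sec:examples}

\subsection{Sharpness}

Fix $s>0$ and $t\ge0$, and for $\epsilon>0$ consider
\[
A=\begin{bmatrix}1&1\\\epsilon&-s\epsilon\end{bmatrix},\qquad
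W=Z=0,\qquad \Delta_F=1+t.
\]
Then $\delta_F=-t$, $\delta_P=1$, $\delta_R=\epsilon$, and $\cK=-s\epsilon$, so
$G=-t-(1+t)/s$. The smallest WAP constant gives $C_W=\|A\|\|QA^{-1}\|$, and hence
\[
\theta=\frac{\sqrt{1+s^2\epsilon^2}}{1+s}.
\]
As $\epsilon\to0$, we find $\theta\to1/(1+s)$ and $\rho\to t+(1+t)/s=|G|$. Here,
$G$ is an eigenvalue of $\cE$, by Lemma~\ref{lem:G}. Thus, no continuous function
of $\|\delta_F\|$ and $\theta\in(0,1)$ can improve on $\rho$, even as a bound on
the spectral radius.

\subsection{The change of basis in the dual estimate}\label{sec:counter}

Let
\[
D=\begin{bmatrix}1/10&0\\0&1\end{bmatrix},\qquad
J=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
A=\begin{bmatrix}D&I\\I&0\end{bmatrix},
\]
and take $Z=0$, $W=J-D^{-1}$, and $\Delta_F=D^{-1}$. Then $\delta_F=0$,
$\delta_R=I$, $\delta_P=DJ=J/10$, and $\cK=W$. Since $JW=-J$, we obtain
$G=JW^{-1}=-J$, so $\|G\|=1$.

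On the other hand, the distance from any $\bx$ to the range of $R^*$ is
$\|\bx_f\|=\|(A^*\bx)_c\|\le\|A^*\bx\|$. The WAP therefore holds with
$C_R=\|A\|^2$, which gives $\widetilde\theta=1/10$. The middle expression in
\eqref{eq:printed} equals $1/9$, and the first inequality there fails. It also
fails with the larger constant $C_R\sqrt{1+\|Z\|^2}$ in place of $C_Z$: since
$\|A\|\le2$, the middle expression is then at most $1/4$. In contrast,
$\widetilde G=-J/10$ has norm $1/10\le1/9$, as Theorem~\ref{thm:dual} requires.

\section{Conclusions}

The two-grid theorem of \cite{MMRS} rests on one fact. After coarse-grid
correction, an exact F-point solve with correction $\bu$ leaves a residual of
norm $\|\delta_R\bu\|$. If interpolation satisfies the WAP and
$\|\delta_F\|+2\theta<1$, this fact makes $\be_f-W\be_c$ contract in every cycle,
with the factor $\rho$ found in \cite{MMRS}. The residual and error bounds
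follow from the same splitting, and the dual theorem by transposition. Inexact
coarse solves and multilevel cycles are not treated here, because
\eqref{eq:key} relies on the exact condition $RA\be=\bz$.

\end{document}
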